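\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\sA}{\mathsf A}
\newcommand{\sO}{\mathsf O}
\newcommand{\sD}{\mathsf D}

\title{The price of equalization: worst-case bounds for a broker's routing rule across dark pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who splits her inventory among $M$ dark pools of random depth can follow the equalization rule that Mastrolia and Wang derive for a risk-neutral broker, or she can solve a dynamic program. We determine how much the second option can gain, in their reduced single-asset model with convex costs and a constant adverse drift. First, for linear-quadratic costs, an exponentially distributed deadline and no permanent impact, the rule costs at most $4/3$ times the optimum, whatever the number, rates and depths of the pools. This constant is sharp. With permanent impact the bound is at most $49/36$, as long as the running cost stays convex. Second, for a fixed deadline and $M\ge4$, the ratio is unbounded, already for a quadratic terminal penalty. The rule then catches up with the optimum in every market exactly when its matching rates are multiplied by at least $(M+2)/4$. Finally, among rules that depend only on the inventory and the pools, and that must serve all convex costs with the lit venue open or closed, the best multiplier is $(1+o(1))\log M/\log\log M$.
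\end{abstract}

\section{Introduction}

\subsection{Optimal liquidation with dark pools}
Since \cite{AC}, liquidation has been modeled as a balance between the cost of trading fast and the cost of holding inventory. A dark pool offers a third possibility, a cheap execution at an uncertain time. \cite{KS} solved the continuous-time problem with one pool per asset and all-or-nothing fills, and \cite{FRSX} recently added adverse selection and random coefficients. In these models the value function is quadratic. Fills of random size, as in \cite{BL,CM}, generally destroy this structure.

\subsection{Order routing across several pools}
With several pools for one asset, the trader must also decide where to post. \cite{GKNV} learned the split that maximizes the expected executed volume from censored observations. \cite{LLP} gave stochastic approximation schemes for a rebate-weighted version, and \cite{ABD} obtained regret bounds against adversarial liquidity. These works measure a split by what it executes in the current round, and not by the cost of the whole liquidation. In a different setting, \cite{BBR} bounded the absolute error of a myopic trader. We do not know of an earlier worst-case ratio between an explicit routing rule and the dynamic optimum for pools of arbitrary depth.

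\subsection{Broker routing and the equalization rule}
Mastrolia and Wang \cite{MW} study an investor who either hires a broker or trades alone. Under the contracts they consider, a risk-neutral broker who has $q$ shares left to sell posts amounts $\ell_i$ that equalize
\begin{equation}\label{eq:equalize}
\theta_i\,(q-\ell_i)\,\bigl(1-F_i(\ell_i)\bigr),\qquad i=1,\dots,M,
\end{equation}
where $\theta_i$ is the matching rate of pool $i$ and $F_i$ is the distribution of its depth \cite[Theorem~1(a)]{MW}. This rule involves neither the contract, nor the deadline, nor any cost parameter. The investor who trades alone uses the derivative of her value function in place of $q-\ell_i$ \cite[Theorem~5]{MW}. The loss caused by using the first rule instead of the second is not quantified there.

The closest earlier result comes from network games. Condition \eqref{eq:equalize} is the equilibrium condition of the proportional allocation mechanism, if the pools are viewed as bidders whose utilities are their mean executed volumes. Johari and Tsitsiklis \cite{JT} proved that this equilibrium achieves $3/4$ of the maximal total utility, and that $3/4$ is sharp. In our terms, they settle a single step with a \emph{linear} continuation cost. We borrow their extremal example, and we adapt their reduction to linear utilities.

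\subsection{Problem investigated and main contributions}
We evaluate the rule \eqref{eq:equalize}, combined with the best lit trading, in the investor's liquidation problem of \cite[Section~4.3]{MW} with a constant adverse drift. This isolates the routing decision. We do not study compensation or internalization.

\subsubsection{A universal bound for a random deadline}
For linear-quadratic costs, an exponential deadline and no permanent impact, no strategy costs less than $3/4$ of what the rule costs. Theorem~\ref{thm:main} proves this, shows that it is sharp, and gives a small correction for permanent impact. The result does not follow from \cite{JT}. Finite depth makes the continuation cost nonlinear, and for convex continuation costs the one-step ratio grows linearly in $M$. We show that the rule can lose much in one step only where its own gain increases quickly with the inventory. The Bellman equation at all \emph{smaller} inventories then turns this into a global bound.

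\subsubsection{Speed for a fixed deadline}
With a fixed deadline, a terminal penalty and at least three pools, the cost ratio is unbounded. Following the speed augmentation analysis of scheduling \cite{KP}, we ask how much more frequent the matches must be for the rule to catch up. For $M\ge4$ the worst-case factor is exactly $(M+2)/4$ (Theorem~\ref{thm:speed}).

\subsubsection{Rules that ignore the investor's costs}
A broker may not know the deadline or the costs of the client. This ignorance accounts for only a small part of the factor above. If all convex costs are allowed and the lit venue may be closed, the best rule that depends only on the inventory and the pools needs a factor $(1+o(1))\log M/\log\log M$ (Theorem~\ref{thm:blind}). Testing truncated objectives and averaging over geometric scales are ideas from simultaneous optimization, see \cite{GM}.

\medskip
Section~\ref{sec:overview} describes the market and Section~\ref{sec:model} formalizes it. Sections~\ref{sec:random} and~\ref{sec:fixed} treat random and fixed deadlines. Section~\ref{sec:examples} compares the rule with two alternatives, and Section~\ref{sec:conclusion} lists what remains open.

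\section{Market mechanisms overview}\label{sec:overview}
An investor sells $Q_0$ shares and never buys. She has access to:
\begin{itemize}
\item \textbf{a lit venue,} where she chooses her selling rate and bears a half-spread, an instantaneous impact and a permanent impact;
\item \textbf{$M$ dark pools,} where counterparties of random size arrive at Poisson times and trade at the mid-price. Her orders can be revised at any time, but their sum cannot exceed her inventory.
\end{itemize}
Unsold shares carry risk, suffer from an adverse drift, and are penalized at the deadline. Costs are measured from the initial market value of the position.

\section{Mathematical model}\label{sec:model}

\subsection{Market model}
A \emph{market} consists of $M$ independent marked Poisson processes. Pool $i$ has rate $\theta_i>0$ and i.i.d.\ depths distributed as $r_i\in[0,\infty]$. We set
\[
m_i(x)=\theta_i\PP(r_i>x),\qquad
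\Delta(q)=\Bigl\{\ell\in\mathbb R_+^M:\ \sum_i\ell_i\le q\Bigr\}.
\]
A pool is \emph{deep} if $r_i=\infty$; any depth of at least $Q_0$ has the same effect. A strategy is a predictable pair $(v,\ell)$, with $v_t\ge0$ and $\ell_t\in\Delta(Q_{t-})$, that keeps the inventory $Q$ nonnegative. Between matches $dQ_t=-v_t\,dt$. A match of depth $r$ in pool $i$ reduces $Q$ by $\ell_{i,t}\wedge r$. The cost of the strategy is
\begin{equation}\label{eq:cost}
\E\Bigl[\int_0^\tau k(Q_t,v_t)\,dt+\psi(Q_\tau)\Bigr],\qquad
k(q,v)=c(q)+\gamma qv+\lambda v^2+\delta v .
\end{equation}
The deadline $\tau$ is either a constant $T$ or an independent exponential time of rate $\beta>0$, unknown until it occurs.

\begin{assumption}\label{ass}
We have $\lambda>0$ and $\gamma,\delta\ge0$. The functions $\psi$ and $q\mapsto c(q)-\gamma^2q^2/(4\lambda)$ belong to the class $\cC$ of convex functions from $\mathbb R_+$ to $\mathbb R_+$ that vanish at $0$.
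\end{assumption}

This assumption is in force throughout, and it makes $k$ jointly convex. We also allow the lit venue to be \emph{closed}, meaning $v\equiv0$ and formally $\lambda=\infty$, $\gamma=0$. The costs are \emph{linear-quadratic} if
\[
c(q)=\mu q+\kappa q^2,\qquad \psi(q)=\alpha q^2,\qquad \mu,\kappa,\alpha\ge0,\qquad \gamma^2\le4\lambda\kappa .
\]

\begin{remark}[Relation to the model of Mastrolia and Wang]
With linear-quadratic costs, $\delta=0$ and $\tau=T$, problem \eqref{eq:cost} is the one described by the reduced equation of \cite[Section~4.3]{MW}. Our $\gamma$ is their $\gamma+\eta$. The price drift due to the crowd and to the decay of past impact, which enters that equation as a given function of time, is here the constant $-\mu$. Their numerical values $\gamma+\eta=0.03$, $\lambda=0.02$ and $\kappa^C_{\rm risk}=0.05$ satisfy our convexity condition.
\end{remark}

Functions $U\in\cC$ are nondecreasing and Lipschitz on bounded sets. We write $U'$ for the left derivative and define
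\begin{align*}
G_\ell U(q)&=\sum_i\theta_i\E\bigl[U(q)-U(q-\ell_i\wedge r_i)\bigr]=\sum_i\int_0^{\ell_i}m_i(x)U'(q-x)\,dx,\\
G^*U(q)&=\max_{\ell\in\Delta(q)}G_\ell U(q),\qquad
H(x)=\sup_{v\ge0}\{xv-\lambda v^2-\delta v\}=\frac{((x-\delta)^+)^2}{4\lambda}.
\end{align*}

\subsection{Broker's routing rule}

\begin{definition}[Rules]
A \emph{rule} is a Borel map $q\mapsto\ell(q)\in\Delta(q)$. An \emph{equalization rule} $\hat\ell$ is a rule such that $\hat\ell(q)$ maximizes
\begin{equation}\label{eq:program}
\sum_i\int_0^{\ell_i}m_i(x)(q-x)\,dx\quad\text{over }\ell\in\Delta(q).
\end{equation}
\end{definition}

Program \eqref{eq:program} is the one from which \cite{MW} derive \eqref{eq:equalize}. It also covers corner solutions and atoms. Our results hold for every choice of maximizer.

The next lemma reduces the analysis of this rule to deep pools. A \emph{share vector} is a vector $p\in[0,1)^M$ with $\sum_ip_i=1$. Given $p$, let $\omega_i=1/(1-p_i)$. For a nonincreasing $g:[0,1)\to\mathbb R_+$, let
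\[
\sA(g)=\sum_i\omega_i\int_0^{p_i}g,\qquad
\sO(g)=\max_{x\in\Delta(1)}\sum_i\omega_i\int_0^{x_i}g .
\]

\begin{lemma}[Reduction to deep pools]\label{lem:deep}
Fix $q>0$. At least one of the following holds.
\begin{enumerate}
\item[(i)] $G_{\hat\ell(q)}U(q)=G^*U(q)$ for every $U\in\cC$.
\item[(ii)] There are a share vector $p$ and a constant $C>0$ with the following property. For every $U\in\cC$ there is $B\ge0$ such that, with $g_y(x)=Cy\,U'(y(1-x))$,
\[
G_{\hat\ell(q)}U(q)=B+\sA(g_q),\qquad G^*U(y)\le B+\sO(g_y)\quad\text{for all }0<y\le q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\hat\ell(q)$. The concave program \eqref{eq:program} has a multiplier $\vartheta\ge0$ for the budget constraint. Thus $m_i(x)(q-x)\ge\vartheta$ on $(0,\ell_i)$ and $m_i(x)(q-x)\le\vartheta$ on $(\ell_i,q)$. If $\vartheta=0$, then $m_i$ vanishes on $(\ell_i,q)$ and (i) holds.

If $\vartheta>0$, the budget binds, and $\ell_i<q$ because $m_i$ is bounded. Set $p=\ell/q$ and $C=\vartheta/q$. Since $m_i$ is nonincreasing, letting $x\to\ell_i$ from each side gives $m_i\ge C\omega_i$ on $(0,\ell_i)$ and $m_i\le C\omega_i$ on $(\ell_i,q)$. Let
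\[
e_i=(m_i-C\omega_i)\mathbf 1_{(0,\ell_i)}\ge0,\qquad B=\sum_i\int_0^qe_i(x)U'(q-x)\,dx .
\]
The equality in (ii) is a change of variables. The inequality follows from $m_i\le C\omega_i+e_i$ a.e.\ and $0\le U'(y-x)\le U'(q-x)$.
\end{proof}

\subsection{Investor's optimization problem}
Let $V$ be the infimum of \eqref{eq:cost} over all strategies. For a rule $\ell$, let $V^\ell$ be the infimum over $v$ alone when $\ell_t=\ell(Q_{t-})$. With an exponential deadline we set $f=c+\beta\psi$. We first record the standard consequences of dynamic programming.

\begin{lemma}\label{lem:dp}
\begin{enumerate}
\item[(i)] For an exponential deadline, $V\in\cC$ and
\begin{equation}\label{eq:hjb}
f(q)=\beta V(q)+H\bigl(V'(q)-\gamma q\bigr)+G^*V(q),\qquad q>0 .
\end{equation}
\item[(ii)] For a fixed deadline, $V(t,\cdot)\in\cC$. From every $(t,q)$ there is a lit selling schedule $x$, depending measurably on $(t,q)$, along which $V(s,x_s)$ is absolutely continuous with derivative $G^*V(s,\cdot)(x_s)-k(x_s,-\dot x_s)$.
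\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Theta=\sum_i\theta_i$ and $\mathcal JU=\Theta U-G^*U$. We condition on the first match, as usual for piecewise deterministic control problems \cite{Davis,BR}. In the two cases, $V$ is the fixed point of
\begin{align*}
\mathcal TU(q)&=\inf_x\int_0^\infty e^{-(\beta+\Theta)s}\bigl[k(x_s,-\dot x_s)+\beta\psi(x_s)+\mathcal JU(x_s)\bigr]ds,\\
\mathcal TU(t,q)&=\inf_x\Bigl\{\int_t^Te^{-\Theta(s-t)}\bigl[k(x_s,-\dot x_s)+\mathcal JU(s,\cdot)(x_s)\bigr]ds+e^{-\Theta(T-t)}\psi(x_T)\Bigr\}.
\end{align*}
The infima are over nonnegative, nonincreasing, absolutely continuous paths starting from $q$. Both operators are contractions for the supremum norm on each inventory interval $[0,\bar q]$.

For $U\in\cC$, we have $\mathcal JU(q)=\min_{\ell\in\Delta(q)}\sum_i\theta_i\E\,U(q-\ell_i\wedge r_i)$. This is a partial minimum of a jointly convex function, so $\mathcal JU\in\cC$. As $k$ is jointly convex, $\mathcal T$ preserves $\cC$, and so its fixed point lies in $\cC$. In particular $G^*V$ is continuous in $q$.

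In case (i), $V=\mathcal TV$ is the value of a deterministic discounted problem with continuous running cost. It therefore satisfies the Hamilton--Jacobi equation \eqref{eq:hjb} wherever it is differentiable. Left-continuity extends the equation to all $q>0$.

In case (ii), the deterministic problem is strictly convex and coercive in $\dot x\in L^2$, or trivial if the lit venue is closed. It has a unique minimizer, which is measurable in $(t,q)$. Differentiating the principle of optimality along this minimizer gives the claim.
\end{proof}

\begin{lemma}[Verification]\label{lem:verif}
Let the deadline be exponential, let $\ell$ be a rule and let $U\in\cC$. If
\[
f(q)\le\beta U(q)+H\bigl(U'(q)-\gamma q\bigr)+G_{\ell(q)}U(q)\quad\text{for all }q>0,
\]
then $V^\ell\le U$.
\end{lemma}

\begin{proof}
Sell at the rate $v(q)=(U'(q)-\gamma q-\delta)^+/(2\lambda)$, with $v(0)=0$. This function is locally bounded and lower semicontinuous. Between matches, we solve $\dot x=-v(x)$ by separation of variables until $x$ reaches a zero of $v$, where it stays. The hypothesis reads $k(q,v(q))+\beta\psi\le\beta U+vU'+G_\ell U$. Dynkin's formula for $e^{-\beta t}U(Q_t)$ then gives
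\[
\E\int_0^\infty e^{-\beta t}\bigl[k(Q_t,v_t)+\beta\psi(Q_t)\bigr]dt\le U(Q_0).
\]
The left side is the cost \eqref{eq:cost}.
\end{proof}

\section{Liquidation before a random deadline}\label{sec:random}

In this section the deadline is exponential and the costs are linear-quadratic. Hence $qf'(q)\le2f(q)$ and $f(q)\ge\kappa q^2$.

\subsection{Growth of the value function}

\begin{lemma}\label{lem:growth}
For all $q>0$, we have $qV'(q)\le3V(q)$.
\end{lemma}

\begin{proof}
Fix $\zeta>1$, let $U(q)=\zeta^3V(q/\zeta)$ and write $y=q/\zeta$. At inventory $q$, post a Borel selection $\ell(q)\in\Delta(y)$ of the allocations attaining $G^*V(y)$. For a fill $j\le y$, convexity gives
\[
U(q)-U(q-j)=\zeta^3\bigl(V(y)-V(y-j/\zeta)\bigr)\ge\zeta^2\bigl(V(y)-V(y-j)\bigr).
\]
Hence $G_{\ell(q)}U(q)\ge\zeta^2G^*V(y)$. Since $H$ is convex, nondecreasing and zero at $0$, we also have $H(U'(q)-\gamma q)\ge\zeta^2H(V'(y)-\gamma y)$. Finally, $U(q)\ge\zeta^2V(y)$ and $f(q)\le\zeta^2f(y)$. By \eqref{eq:hjb} at $y$ and Lemma~\ref{lem:verif}, $V\le V^\ell\le U$. So $V(q)/q^3$ is nonincreasing, which gives the claim.
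\end{proof}

\subsection{A one-step inequality}
For a share vector $p$, define
\[
\sD(g)=\sum_i\bigl(\omega_ig(0)-g(p_i)\bigr).
\]
This quantity will be the derivative of the rule's gain with respect to the logarithm of the inventory.

\begin{lemma}\label{lem:key}
Let $g:[0,1)\to\mathbb R_+$ be nonincreasing with $g(0)\le3\int_0^1g$. For every share vector,
\[
\sO(g)-\sA(g)\le\max\Bigl\{\frac{\sA(g)}3,\ \frac{\sD(g)}6\Bigr\}.
\]
\end{lemma}

\begin{proof}
We may assume $g(0)=1$. Let $\sA_i$ and $\sD_i$ be the $i$th terms of $\sA(g)$ and $\sD(g)$. Note that $\sD_i\ge\omega_i-1=\omega_ip_i\ge\sA_i$.

\textbf{Step 1.} Let $t=\max_i\omega_ig(p_i)$, attained at $j$, and let $z=p_j$. Thus $g(z)=t(1-z)$. Since $\omega_ig\le t$ on $[p_i,1)$ and $\sum_ip_i=1$,
\[
\sO(g)\le t+\sum_i\int_0^{p_i}(\omega_ig-t)^+=\sA(g)+\sum_iL_i,\qquad L_i:=\int_0^{p_i}(t-\omega_ig)^+ .
\]
Call pool $i$ \emph{low} if $p_i\le z$ and \emph{high} otherwise. Let $u$ be the total share of the low pools other than $j$.

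\textbf{Step 2.} We have $L_j=0$ and $\sA_j\ge tz$. For every other low pool, $\omega_ig\ge t(1-z)$ on $[0,p_i]$. Therefore
\begin{equation}\label{eq:low}
\sum_{\rm low}L_i\le tzu,\qquad \sum_{\rm low}\sA_i\ge t(z+u-zu).
\end{equation}

\textbf{Step 3.} Let $i$ be high. On $[0,z]$ we have $\omega_ig\ge t(1-z)/(1-p_i)\ge t(1+p_i-z)$. Therefore
\begin{equation}\label{eq:high}
L_i\le t(p_i-z),\qquad \sA_i\ge tz(1+p_i-z).
\end{equation}
We claim that also
\begin{equation}\label{eq:highD}
L_i\le\sD_i/6 .
\end{equation}
Set $h=g(z)$ and $b=g(p_i)$. We may assume $L_i>0$, so that $\omega_ib<t\le\omega_ih$. Define $a\in[z,p_i]$ by $\int_z^{p_i}(g-b)=(h-b)(a-z)$. The convex function $w\mapsto(t-\omega_iw)^+$ lies below its chord on $[b,h]$ and vanishes at $h$. Hence
\[
L_i\le(t-\omega_ib)\int_z^{p_i}\frac{h-g}{h-b}=(t-\omega_ib)(p_i-a).
\]
The hypothesis on $g$ gives
\[
\tfrac13\le\int_0^1g\le b+z(1-b)+(h-b)(a-z)\le b+a(1-b),
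\]
that is, $(1-a)(1-b)\le2/3$. Moreover $t=h/(1-z)\le1/(1-a)$. With $\xi=(p_i-a)/(1-a)$, we obtain
\[
L_i\le\omega_i(1-a)\,\xi\,(1-b-\xi)\le\frac{\omega_i(1-a)(1-b)^2}4\le\frac{\omega_i(1-b)}6\le\frac{\omega_i-b}6 .
\]
This is \eqref{eq:highD}.

\textbf{Step 4.} Suppose $7zu\le z+u$. By \eqref{eq:low}, $6\sum_{\rm low}L_i\le\sum_{\rm low}\sA_i\le\sum_{\rm low}\sD_i$. Together with \eqref{eq:highD}, this gives $\sum_iL_i\le\sD(g)/6$.

\textbf{Step 5.} Suppose instead that $z,u>0$ and $1/z+1/u<7$. We show that $\sum_iL_i\le\sA(g)/3$. Two high pools would force $3z+u<1$, and Cauchy--Schwarz would give $1/z+1/u>(1+\sqrt3)^2>7$. So there is at most one high pool.

If there is none, then $z+u=1$ and $zu\le1/4$, and \eqref{eq:low} gives the claim.

If there is one, its share is $1-z-u>z$. Thus $1/7<z<1/2$ and $u>z/(7z-1)$. By \eqref{eq:low} and \eqref{eq:high},
\[
\sA(g)-3\sum_iL_i\ge t\bigl[9z-2z^2-3+u(4-5z)\bigr]\ge t\,\frac{-14z^3+60z^2-26z+3}{7z-1}.
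\]
With $d=z-1/4<1/4$, the numerator equals
\[
\tfrac1{32}+\tfrac{11}8d+\bigl(\tfrac{99}2-14d\bigr)d^2\ \ge\ \tfrac1{32}+\tfrac{11}8d+46d^2 .
\]
The last quadratic is positive, since its discriminant is $\frac{121}{64}-\frac{23}4<0$.
\end{proof}

\subsection{The cost of the equalization rule}

\begin{theorem}[Random deadline]\label{thm:main}
Let the deadline be exponential and the costs linear-quadratic, with $\gamma^2\le4\lambda\kappa$. In every market and for every initial inventory,
\[
V^{\hat\ell}\le R\,V,\qquad R=\frac43+\frac{\gamma^2}{144\,\lambda\kappa}\le\frac{49}{36},
\]
where $R=4/3$ if $\gamma=0$. For $\gamma=0$, no smaller constant is valid for all markets, deadline rates and linear-quadratic costs.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We first estimate the contribution of the lit venue. Let $\sigma=1/R\le3/4$ and set
\[
h(y)=H\bigl(V'(y)-\gamma y\bigr),\qquad
K(y)=\sigma H\bigl(RV'(y)-\gamma y\bigr),\qquad
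\hat v(y)=H'\bigl(RV'(y)-\gamma y\bigr).
\]
We have $K=\sup_{v\ge0}\{V'v-\sigma(\gamma yv+\lambda v^2+\delta v)\}\ge h$. We claim that
\begin{equation}\label{eq:lit}
6(K-h)-\sigma\gamma y\hat v\ge-\frac{\sigma\gamma^2y^2}{24\lambda}.
\end{equation}
This is clear if $\gamma=0$. Otherwise $K=\sigma\lambda\hat v^2$. If $h=0$, then \eqref{eq:lit} follows by minimizing over $\hat v$. If $h>0$, put $z=\delta+\gamma y$, $e=V'-z>0$ and $x=V'-\sigma z=2\sigma\lambda\hat v$. Then $x-e\ge z/4$, and $4\lambda$ times the left side of \eqref{eq:lit} is at least
\[
6x^2/\sigma-6e^2-2zx\ge8x^2-6e^2-8(x-e)x=8xe-6e^2\ge0 .
\]

\textbf{Step 2.} By Lemma~\ref{lem:verif} with $U=RV$, it suffices to prove, for each fixed $q>0$, that
\begin{equation}\label{eq:goal}
\beta V(q)+K(q)+G_{\hat\ell(q)}V(q)\ge\sigma f(q).
\end{equation}
In case (i) of Lemma~\ref{lem:deep}, this follows from \eqref{eq:hjb} and $K\ge h$. In case (ii), take $p$, $C$, $B$ and $g_y$ for $U=V$. For $0<y\le q$, set
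\[
A(y)=\sA(g_y)=C\sum_i\omega_i\bigl[V(y)-V((1-p_i)y)\bigr].
\]
The function $A$ is Lipschitz, and $yA'(y)=\sD(g_y)$ for a.e.\ $y$. Let $E=\beta V(q)+B\ge0$ and
\[
\Phi(y)=E+A(y)+K(y)-\sigma f(y).
\]
Then \eqref{eq:goal} is the statement $\Phi(q)\ge0$.

\textbf{Step 3.} We show that $\Phi'\ge0$ a.e.\ on $\{\Phi<0\}$. By \eqref{eq:hjb} at $y$ and Lemma~\ref{lem:deep},
\[
f(y)\le E+h(y)+\sO(g_y).
\]
If $\Phi(y)<0$, then $A(y)<3f(y)/4$ and
\[
\sO(g_y)-A(y)>(1-\sigma)f(y)+K(y)-h(y)\ge f(y)/4>A(y)/3 .
\]
By Lemma~\ref{lem:growth}, $g_y(0)=CyV'(y)\le3CV(y)=3\int_0^1g_y$. So Lemma~\ref{lem:key} applies, and its maximum must be attained by the second term. Hence
\[
\sD(g_y)\ge6(1-\sigma)f(y)+6\bigl(K(y)-h(y)\bigr).
\]
Since $V'$ is nondecreasing, $K$ is the sum of a nondecreasing function and a Lipschitz function on $(0,q]$, and $K'\ge-\sigma\gamma\hat v$ a.e. Using $yf'\le2f$, \eqref{eq:lit} and $f\ge\kappa y^2$, we get, a.e.\ on $\{\Phi<0\}$,
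\[
y\Phi'\ge(6-8\sigma)f+6(K-h)-\sigma\gamma y\hat v\ge\sigma y^2\Bigl[(6R-8)\kappa-\frac{\gamma^2}{24\lambda}\Bigr]=0 .
\]

\textbf{Step 4.} The function $\Phi$ is left-continuous, and $\Phi(0):=\Phi(0+)\ge0$. Suppose $\Phi(q)<0$. Then there is a largest $y_0<q$ with $\Phi(y_0)\ge0$. Since $\Phi$ is the sum of a nondecreasing function and a Lipschitz function,
\[
\Phi(q)\ge\Phi(y_0)+\int_{y_0}^q\Phi'\ge0 .
\]
This contradiction proves the upper bound.

\textbf{Step 5.} For sharpness we use the example of \cite{JT}: deep pools with rates $2,1,\dots,1$. By \eqref{eq:equalize}, the rule posts $Mq/(2M-1)$ in the first pool and $q/(2M-1)$ in each other pool. Its mean execution rate is $\bar\theta q$, where $\bar\theta=(3M-1)/(2M-1)$. Whatever the lit rate, Dynkin's formula gives
\begin{equation}\label{eq:balance}
Q_0=\E\int_0^\infty e^{-\beta t}\bigl[(\beta+\bar\theta)Q_t+v_t\bigr]dt .
\end{equation}
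For $\delta\ge\mu>0$, it follows that $V^{\hat\ell}\ge\mu Q_0/(\beta+\bar\theta)$. Posting everything in the first pool gives $V\le f(Q_0)/(\beta+2)$. As $Q_0\to0$, $\beta\to0$ and $M\to\infty$, the ratio of these bounds tends to $4/3$.
\end{proof}

For the impact and risk parameters of \cite{MW}, the theorem gives $R<1.34$.

\section{Liquidation before a fixed deadline}\label{sec:fixed}

We now take $\tau=T$. A bound independent of the pools survives if the terminal penalty is comparable to the holding cost.

\begin{corollary}\label{cor:fixed}
For linear-quadratic costs with $\kappa>0$ and a fixed deadline, every market satisfies $V^{\hat\ell}\le eR\bigl(1+\frac{\alpha}{\kappa T}\bigr)V$.
\end{corollary}

\begin{proof}
Consider the auxiliary problem with $\beta=1/T$ and $\psi=0$, and write $k_t=k(Q_t,v_t)$. A strategy that stops trading at $T$ has auxiliary cost
\[
\E\Bigl[\int_0^Te^{-t/T}k_t\,dt+\frac Te\,c(Q_T)\Bigr]\le\E\int_0^Tk_t\,dt,
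\]
because $k_t\ge c(Q_T)$ and $\int_0^T(1-e^{-t/T})dt=T/e$. So the auxiliary value is at most $V$. Conversely, every strategy satisfies $\kappa TQ_T^2\le\int_0^Tk_t\,dt$. Its fixed-deadline cost is therefore at most $e(1+\alpha/(\kappa T))$ times its auxiliary cost. Apply Theorem~\ref{thm:main} to the auxiliary problem.
\end{proof}

When the terminal penalty dominates, we measure the loss in liquidity instead.

\begin{definition}[Speed]
Let $V^{\ell,s}$ be the value $V^\ell$ after every matching rate is multiplied by $s$. The rule $\ell$ \emph{has speed $s$} in a market if $V^{\ell,s}\le V$ for all $Q_0$, all $T$ and all costs satisfying Assumption~\ref{ass}, with the lit venue open or closed. Here $V$ is computed at the original rates.
\end{definition}

\begin{lemma}[Comparison]\label{lem:compare}
If $sG_{\ell(q)}U(q)\ge G^*U(q)$ for all $U\in\cC$ and $q>0$, then $\ell$ has speed $s$.
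\end{lemma}

\begin{proof}
In the faster market, route by $\ell$ and follow the lit schedule of Lemma~\ref{lem:dp}(ii), restarted after each match. The process $V(t,Q_t)+\int_0^tk(Q_u,v_u)\,du$ has drift $G^*V-sG_\ell V\le0$. Take expectations at $T$.
\end{proof}

\subsection{The speed of the equalization rule}

\begin{theorem}[Fixed deadline]\label{thm:speed}
\begin{enumerate}
\item[(a)] If $M\ge4$ and $s\ge(M+2)/4$, the equalization rule has speed $s$ in every market with $M$ pools.
\item[(b)] Let $M\ge3$ and $0<s<(M+2)/4$. Fix $Q_0=1$, $c=0$, $\gamma=0$ and $\psi(q)=\alpha q^2$, with any $\alpha,\lambda>0$ and $\delta\ge0$. Then $V^{\hat\ell,s}/V$ is unbounded over deadlines $T$ and markets with $M$ pools.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $\chi=(M-2)/4\ge1/2$. By Lemmas~\ref{lem:deep} and~\ref{lem:compare}, part (a) follows if $\sO(g)-\sA(g)\le\chi\sA(g)$ for every share vector and every nonincreasing $g\ge0$. Since $\sO$ is sublinear and $\sA$ is linear, we may take $g=\mathbf 1_{[0,a)}$ with $0<a\le1$.

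Call pool $i$ \emph{large} if $p_i>a$, and let $n$ be the number of large pools. Let $u$ be the total share of the other pools, and let $S\ge u$ be the sum of $\omega_ip_i=\omega_i-1$ over them. Then
\[
\sA=a\sum_{\rm large}\omega_i+S .
\]
The large pools have the highest weights and $na<1$. So $\sO$ is attained by posting $a$ in each of them and at most $a$ in each other pool. The other pools receive in total at most
\[
X=\min\{1-na,(M-n)a\}\le(M-n)\min\{a,1/M\},
\]
and contribute at most $X+aS$. Hence $\sO-\sA\le X-(1-a)S$.

\textbf{Step 2.} We distinguish three cases.

If $n=0$, let $p_1$ be the largest share. Then $\sO\le\omega_1$ and $\sA\ge\omega_1p_1+1-p_1\ge\frac34\omega_1$. So $\sO-\sA\le\sA/3$.

If $n\ge2$, Cauchy--Schwarz gives $\sum_{\rm large}\omega_i\ge n^2/(n-1+u)\ge4/(1+u)$. Thus
\[
\sA\ge\frac{4a}{1+u}+u\ge\min\{4a,1\},\qquad X\le(M-2)\min\{a,1/4\}\le\chi\sA .
\]

If $n=1$, the large pool has weight $1/u$, and
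\[
\chi\sA+(1-a)S\ge\frac{\chi a}u+(\chi+1-a)u\ge2\sqrt{\chi a(\chi+1-a)} .
\]
For $a\ge1/4$, the right side is at least $\sqrt{a(3-2a)}\ge1-a\ge X$. For $a\le1/4$, it is at least
\[
\tfrac12\sqrt{(M-2)(M+1)a}\ge(M-1)\sqrt{a/M}\ge X .
\]
The first of these inequalities is equivalent to $M(M-2)(M-3)\ge4$. This proves (a).

\textbf{Step 3.} For (b), fix $T$, let $d=1/(16sT)$ and let $\varepsilon\le d$ be small. Pools $1$ and $2$ are deep with rate $2$. Pools $4,\dots,M$ are deep with rate $1$. Pool $3$ receives deep matches at rate $1$ and matches of depth $\varepsilon$ at rate $d/\varepsilon$. For small $\varepsilon$ and all $q\in[1/2,1]$, the unique maximizer of \eqref{eq:program} is
\[
\hat\ell(q)=\Bigl(\frac{q-\varepsilon}2,\frac{q-\varepsilon}2,\varepsilon,0,\dots,0\Bigr),
\]
with multiplier $q+\varepsilon$.

At speed $s$, pools $1$ and $2$ have no match with probability $e^{-4sT}$. The number $N$ of matches in pool $3$ is independent of this event, and $\E[\varepsilon N]\le1/8$. So $\varepsilon N\le1/4$ with probability at least $1/2$. When both events occur, either $Q_T\ge1/2$ or at least $1/4$ is sold on the lit venue. Therefore
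\begin{equation}\label{eq:rulecost}
V^{\hat\ell,s}\ge\tfrac12e^{-4sT}\min\Bigl\{\frac\alpha4,\frac\lambda{16T}\Bigr\}.
\end{equation}

\textbf{Step 4.} Choose $\zeta\in(0,1)$ with $b:=(M+2)(1-\zeta)>4s$. Choose an integer $j$ with $(1-1/M)^j<\zeta/(16s)$. Neither depends on $T$.

Consider the following strategy, which does not use the lit venue. Until $(1-\zeta)T$, post $Q_{t-}/M$ in every pool. Deep matches arrive at total rate $M+2$, and each multiplies the inventory by $1-1/M$. Afterwards, post everything in pool $3$. The total depth of the shallow matches in this last period tends in probability to $\zeta Td=\zeta/(16s)$ as $\varepsilon\to0$. This completes the liquidation if the first period had at least $j$ deep matches. Hence
\[
\limsup_{\varepsilon\to0}V\le\alpha e^{-bT}\sum_{i<j}\frac{(bT)^i}{i!}.
\]
Since $b>4s$, comparing with \eqref{eq:rulecost} and letting $T\to\infty$ proves (b).
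\end{proof}

\begin{remark}[The role of the terminal penalty]
Adding a holding cost $\kappa q^2$ and a permanent impact raises the cost of the strategy in Step~4 by at most $\kappa T$, and does not lower the cost of the rule. So each example persists for small positive $\kappa$ and $\gamma$. By Corollary~\ref{cor:fixed}, a large ratio at $s=1$ requires a large $\alpha/(\kappa T)$. The loss comes from the rare event of missing the deadline.
\end{remark}

\subsection{The best rule that ignores the costs}
Let $s^*(M)$ be the infimum of the numbers $s$ such that every market with $M$ pools admits a rule of speed $s$.

\begin{theorem}[Optimal speed]\label{thm:blind}
We have $s^*(M)\le n$ for every integer $n\ge2$ with $n^{n-1}\ge M$. As $M\to\infty$,
\[
s^*(M)=(1+o(1))\frac{\log M}{\log\log M}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix $q$ and let $\varphi_a(\ell)=\sum_i\int_0^{\ell_i\wedge a}m_i$. For $j=0,\dots,n-2$, let $b_j=qn^{-j}$ and let $\ell^j$ maximize $\varphi_{b_j}$ over $\Delta(q)$, with a Borel choice in $q$. Let $\ell^{n-1}=(q/M,\dots,q/M)$. Our rule is
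\[
\ell=\frac1n\sum_{j=0}^{n-1}\ell^j .
\]
Since each $m_i$ is nonnegative and nonincreasing, $n\varphi_a(\ell)\ge n\varphi_a(\ell^j/n)\ge\varphi_{na}(\ell^j)$ for every $j$.

Let $0<a\le q$. If $b_j/n\le a\le b_j$ for some $j\le n-2$, then $\varphi_{na}(\ell^j)\ge\max\varphi_{b_j}\ge\max\varphi_a$. Otherwise $a\le q/M$, and $\varphi_{na}(\ell^{n-1})\ge\varphi_a(\ell^{n-1})=\max\varphi_a$. In both cases $n\varphi_a(\ell)\ge\max\varphi_a$. For $U\in\cC$, the map $\ell\mapsto G_\ell U(q)$ is a nonnegative mixture of the maps $\varphi_a$. Lemma~\ref{lem:compare} shows that the rule has speed $n$. The least admissible $n$ is $(1+o(1))\log M/\log\log M$.

\textbf{Step 2.} Fix integers $K\ge2$ and $J\ge1$, and let $N=K^2J$. For $j=1,\dots,J$, let group $j$ consist of $N^j$ deep pools of rate $K^{-j}$. This uses at most $2N^J$ pools, and any remaining pools have depth zero. Close the lit venue, take $Q_0=1$ and $c=0$, and consider the penalties
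\[
\psi_j(q)=(q-1+N^{-j})^+ .
\]
Splitting equally over group $j$ shows that $G^*\psi_j(1)\ge K^{-j}$. Suppose that a rule $\ell$ posts a total of $x_i$ in group $i$ at inventory $1$. Then
\[
K^jG_{\ell(1)}\psi_j(1)\le\sum_{i\ge j}K^{j-i}x_i+\sum_{i<j}(K/N)^{j-i}.
\]
Summed over $j$, the right side is at most $\frac K{K-1}+\frac{JK}{N-K}\le\frac{K+1}{K-1}$. So for some $j$,
\[
G^*\psi_j(1)\ge J\,\frac{K-1}{K+1}\,G_{\ell(1)}\psi_j(1).
\]
For this penalty, as $T\to0$,
\[
V^{\ell,s}=\psi_j(1)-sT\,G_{\ell(1)}\psi_j(1)+O(T^2),\qquad V\le\psi_j(1)-T\,G^*\psi_j(1)+O(T^2).
\]
Speed $s$ therefore requires $s\ge J(K-1)/(K+1)$. For fixed $K$, the largest $J$ with $2(K^2J)^J\le M$ is $(1+o(1))\log M/\log\log M$. Letting $K\to\infty$ completes the proof.
\end{proof}

\section{Illustration and comparison}\label{sec:examples}
The two examples below use deep pools, an exponential deadline and a closed lit venue. They show that the constant $4/3$ is specific to the rule \eqref{eq:equalize}.

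\paragraph*{Maximizing the executed volume.}
Take rates $1+\varepsilon,1,\dots,1$, with $c(q)=q^2$ and $\psi=0$. The allocation that maximizes the mean executed volume puts everything in the first pool. It costs $Q_0^2/(\beta+1+\varepsilon)$, while the equal split costs at most $Q_0^2/(\beta+2-1/M)$. The worst-case ratio of the volume criterion is thus at least $2$.

\paragraph*{A risk-averse broker.}
For a broker with risk aversion $\rho$, the rule of \cite[Theorem~2]{MW} multiplies \eqref{eq:equalize} by $\exp(-\rho\alpha\ell_i(2q-\ell_i))$. Take rates $1,\varepsilon,\dots,\varepsilon$, with $c(q)=q$ and $\psi(q)=\alpha q^2$, $\alpha>0$. Whenever $\ell_1>\ell_i$, the optimality conditions give
\[
\rho\alpha(\ell_1-\ell_i)^2\le\rho\alpha\bigl[(q-\ell_i)^2-(q-\ell_1)^2\bigr]\le\log(1/\varepsilon).
\]
As $\rho\to\infty$, the mean execution rate is therefore at most $(1/M+\varepsilon)q+o(1)$, uniformly in $q$. Arguing as in \eqref{eq:balance}, this rule costs at least $Q_0/(\beta+1/M+\varepsilon)-o(1)$. Using only the first pool costs $f(Q_0)/(\beta+1)$. Letting $Q_0,\beta,\varepsilon\to0$ shows that the worst-case ratio over $\rho$ is at least $M$.

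\paragraph*{Financial insights.}
Under the assumptions of Theorem~\ref{thm:main} and without permanent impact, no router can save more than a quarter of the cost of the equalization rule. A strict deadline changes this conclusion. The rule may neglect many slower pools that together are the best protection against a long wait. With $64$ pools it can need matches $16.5$ times as frequent, whereas a factor $4$ always suffices for the rule of Theorem~\ref{thm:blind}.

\section{Conclusion}\label{sec:conclusion}
We have bounded how far the risk-neutral routing rule of \cite{MW} can be improved in their reduced liquidation model. For linear-quadratic costs, an exponential deadline and no permanent impact, its worst-case cost ratio is exactly $4/3$. For a fixed deadline and $M\ge4$, its worst-case speed is exactly $(M+2)/4$. Over all convex costs, with the lit venue open or closed, the best speed of a rule with the same information is asymptotic to $\log M/\log\log M$.

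Several questions remain. The example attaining $4/3$ uses the linear part of the holding cost, and we do not know the best constant for purely quadratic costs. We also do not know whether the correction $\gamma^2/(144\lambda\kappa)$ is needed. Finally, our upper bounds do not cover transient impact as a controlled state, or a broker who carries an inventory of its own.

\end{document}
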